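# Robust Machine Covering and Packing with Few Copies per Job

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs arrive at and depart from $m$ identical machines, and a schedule with nearly optimal makespan or minimum load is required at all times. Sending a job to a machine costs its size. The robust PTAS of Skutella and Verschae attains ratio $1+\varepsilon$ at an amortized cost exponential in $1/\varepsilon$. We show that this cost becomes nearly linear if a job may be stored on several machines, where every copy is paid for and the job may run on any machine that stores it.

With $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ copies per job, and amortized cost of the same order, one deterministic placement supports $(1+\varepsilon)$-approximate schedules for machine covering and for all monotone symmetric norms at once. For makespan or machine covering, a second algorithm has polynomial copying cost and also keeps the classical reassignment factor constant. For these two objectives we determine the whole trade-off: with $k$ copies per job and cost factor $r\ge k$, the best ratio attainable for all $m$ is $1+(k+\log r)^{-1+o(1)}$.

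KEY WORDS: scheduling, online algorithms, reassignment, replication, robust PTAS, lower bounds

## 1 Introduction

A schedule assigns jobs $j$ of size $p_j>0$ to $m$ identical machines. The load of a machine is the total size of its jobs. Makespan minimization asks for a small maximum load, and machine covering asks for a large minimum load. Both problems have a PTAS [3,11,16].

When jobs arrive and depart, a good schedule can only be maintained by reassigning jobs. The *reassignment factor* of an algorithm bounds the total size of the reassigned jobs, divided by the total size of all arrivals and departures so far. After constant ratios had been found for the makespan [4,15], Skutella and Verschae [14] obtained ratio $1+\varepsilon$ for both problems, with reassignment factor $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$.

A cost proportional to size models the transfer of data. We ask how much data has to be transferred if machines can keep jobs that they are not currently running.

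**Reassignment with copies.** An algorithm maintains, for each present job, a *list* of machines that store it. A schedule is *supported* if each job runs on a machine from its list. Adding a machine to the list of $j$ costs $p_j$, also when $j$ arrives. Removing a machine is free.

An *update* is an arrival or a departure, and its size is the size of the job. An algorithm has

- *list size* $k$ if no list contains more than $k$ machines;
- *copy factor* $r$ if its cost is always at most $r$ times the total size of the updates so far;
- *ratio* $\alpha$ if, after each update, some supported schedule is within a factor $\alpha$ of the unrestricted optimum for the current jobs.

For $k=1$ this is the model of [14], except that the first assignment of a job is charged as well.

**Related work.** Sanders, Sivadasan and Skutella [13] gave a robust PTAS for the makespan without departures or amortization, and asked whether its exponential factor can be made polynomial. Deppert, Fischer, Mathwieser and Verschae [8] recently proved a lower bound of $2^{\Omega(1/\varepsilon)}$ in that model. Earlier, Berndt, Jansen and Lassota [5] had shown that configuration ILPs can have exponential sensitivity.

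Choosing a few machines for each job in advance is the theme of process flexibility [12]. For a fixed set of jobs with uncertain sizes, it has been studied as data replication [6] and as machine reservation [2]. The closest online model is that of Albers and Hellwig [1], who build $k$ schedules in parallel and select the best. This yields lists of size $k$, but the schedules cannot be mixed, and any ratio below $4/3$ requires $k=\Omega(m)$.

**Our Contribution.** All our algorithms are deterministic, and their bounds are independent of $m$.

(i) List size and copy factor $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ suffice for ratio $1+\varepsilon$. The same lists serve machine covering and every monotone symmetric norm (Theorem 1). With a single copy, even one such norm can force copy factor $\Omega(m)$. For the makespan without departures, all copies can be made on arrival (Theorem 2).

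(ii) The results in (i) do not limit how often a job switches between its copies. For makespan or machine covering, we also give a robust PTAS in the sense of [14], with reassignment factor $2^{\mathrm{poly}(1/\varepsilon)}$, whose schedules are supported by lists of the size above and whose copy factor is $\mathrm{poly}(1/\varepsilon)$ (Theorem 3).

(iii) For both objectives, every $\delta>0$ and sufficiently large $m$, list size $k$ and copy factor $r$ imply ratio at least $1+\Omega_\delta(1/(k^{1+\delta}+\log r))$ (Theorem 4). Thus our list size is nearly optimal. With $\varepsilon^{-0.99}$ copies per job, the copy factor is still $2^{\Omega(1/\varepsilon)}$.

The main idea is that one sparse graph between jobs and machines contains, up to symmetry, every schedule with few distinct machine configurations.

**Organization of the paper.** Section 2 gives the lower bound for a single copy. Section 3 collects properties of the stable average, and Section 4 constructs the sparse graph. Sections 5, 6 and 7 prove (i), (ii) and (iii). Logarithms are binary, and machines are numbered from $0$.

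## 2 A lower bound for a single copy

We first show that the results of [14] do not extend to all symmetric norms.

**Lemma 1.** *For $m=3N+1$ there is a monotone symmetric norm for which list size $1$ and ratio $1.01$ require copy factor $\Omega(m)$.*

*Proof.* Let the norm be twice the largest load plus the average of the $2N+1$ largest loads. Take $N$ jobs of size $9$, $3N$ of size $4$, $2N$ of size $6$, and one special job.

Suppose the special job has size $12$. Leaving it alone and forming the groups $\{9\},\{4,4,4\},\{6,6\}$ gives norm $36$. If a job of size $9$ is not alone, the norm is at least $2\cdot13+11>1.01\cdot36$. So the algorithm keeps these jobs alone.

Now replace the special job by one of size $13$. The groups $\{9,4\},\{4,6\},\{4,6\}$ give norm $26+(23N+13)/(2N+1)\le39$. If the algorithm pays $y$ during the replacement, the $N$ machines that held the jobs of size $9$ have total load at most $9N+y$. Its norm is then at least $26+(24N+13-y)/(2N+1)$. Hence $(N-y)/(2N+1)\le0.39$, and $y=\Omega(N)$. Alternating between the two special jobs proves the claim. ∎

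## 3 Properties of the stable average

For a job set $J$, let $p(J)$ be its total size and $V_i$ the total size of all but its $i$ largest jobs. The *stable average* of [3,14] can be written as
$$A=\min_{0\le i<m}\frac{V_i}{m-i}.$$
It is positive exactly when $|J|\ge m$. Since $\sum_j\min(p_j,t)=\min_{i\ge0}(it+V_i)$, we have
$$\sum_j\min(p_j,t)\ge mt\iff t\le A,\tag{1}$$
with equality on the left at $t=A$.

A schedule with minimum load $\lambda$ is *jump-optimal* if removing any one job leaves its machine with load at most $\lambda$. Bringing two loads closer together, while keeping their sum, neither increases a symmetric norm nor decreases the minimum load. For each of these objectives, an optimal schedule with the smallest sum of squared loads is therefore jump-optimal. The next lemma is essentially from [3,14].

**Lemma 2.** *Every schedule has $\lambda\le A$. In a jump-optimal schedule $\lambda\ge A/2$, and a machine with several jobs has load at most $2\lambda$ and only jobs of size at most $\lambda$.*

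*Proof.* For $t=\lambda$, every machine contributes at least $t$ to the sum in (1). Hence $\lambda\le A$.

Consider a machine with several jobs in a jump-optimal schedule. Each of its jobs survives the removal of another one, and so has size at most $\lambda$. Its load is thus at most $2\lambda$. For $t>2\lambda$, every machine contributes at most $t$ to the sum in (1), and a least loaded one contributes less. Hence $A\le2\lambda$. ∎

We also need a version of Lemma 4 of [14] that measures volume.

**Lemma 3.** *Let $J,J'$ have stable averages $A$ and $A'\ge2A$. The jobs in $J\cup J'$ of size at most $A'/2$ have total size at most $2p(J'\setminus J)$.*

*Proof.* Put $t=A'/2\ge A$ and $S=\{j\in J:p_j\le t\}$. By (1),
$$2mt=\sum_{j\in J'}\min(p_j,2t)\le p(J'\setminus J)+2\sum_{j\in J}\min(p_j,t)-p(S)\le p(J'\setminus J)+2mt-p(S).$$
So $p(S)\le p(J'\setminus J)$. All other jobs in question lie in $J'\setminus J$. ∎

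## 4 The structure of universal lists

### 4.1 Schedules with few configurations

Consider items of several types, numbered $0,1,2,\dots$ within each type. The *configuration* of a machine records how many items of each type it holds. For positive integers $s,\beta$, put $C=4s\beta$. For integers $a,i\ge0$, define
$$E_a(i)=\{x\in\mathbb Z:\ 2^a-1\le x<4s2^a,\ \ x\equiv i \pmod{2^a}\},\qquad L(i)=\bigcup_{a:\ 2^a\le i+1\le C2^a}E_a(i).$$
Then $|L(i)|\le4s(1+\log C)$. Conversely, a fixed $x$ lies in $L(i)$ for only $O(C\log(2s))$ numbers $i$, because it admits $O(\log(2s))$ values of $a$, each with $C$ values of $i$. When these sets serve as lists, numbers of nonexistent machines are ignored.

**Lemma 4.** *Suppose a schedule on $w$ machines has at most $s$ distinct configurations, all with entries at most $\beta$. Then the same configurations, with the same multiplicities, can be realized with every item numbered $i$ on a machine in $L(i)$. Only sets $E_a(i)$ with $2^a\le w$ are needed.*

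*Proof.* Every positive integer has a representation $\sum_{a=0}^h\delta_a2^a$ with all $\delta_a\in\{1,2\}$: choose $\delta_0$ by parity and continue with half the remainder. Write the multiplicity of each configuration in this way, and split its machines into $\delta_a$ *blocks* of $2^a$ machines for each $a$.

Process all blocks in nondecreasing order of size. A block of size $2^a$ with configuration $c$ receives the next $2^a$ machines and, for each type $t$, the next $c_t2^a$ items of that type. Each residue modulo $2^a$ occurs once among these machines and $c_t$ times among these items. Assign each item to the machine with its residue. Every machine of the block then has configuration $c$.

The blocks of size at most $2^a$ contain fewer than $4s2^a$ machines, and fewer than $C2^a$ items of each type. On the other hand, our block is preceded by blocks of configuration $c$ of all sizes $1,2,\dots,2^{a-1}$. Hence its machines and items all have numbers at least $2^a-1$. These are the inequalities in the definitions of $E_a(i)$ and $L(i)$. ∎

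### 4.2 Arbitrary schedules

From now on $1/\varepsilon\ge4$ is an integer. We prove guarantees of $1+O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

Let $\bar p_j$ be $p_j$ rounded up to a power of $1+\varepsilon$. Jobs of equal rounded size form a *class*, and they are numbered consecutively from $0$ within it. Given a scale $U$, a job is *small* if $\bar p_j\le\varepsilon^3U$.

Fix $\beta=5/\varepsilon^3$ and $\nu=\lceil\log_{1+\varepsilon}\beta\rceil+2+6/\varepsilon$. Choose $s=O(\nu\log(\nu\beta))$ with $2^s>(s\beta+1)^\nu$. Then
$$|L(i)|=O(\varepsilon^{-1}\log^3(1/\varepsilon)).$$
We use the pigeonhole argument of Eisenbrand and Shmonin [9]. Since $s$ vectors in $\{0,\dots,\beta\}^\nu$ have more subsets than possible subset sums, we have:

(P) Any $s$ nonzero vectors in $\{0,\dots,\beta\}^\nu$ include two disjoint nonempty subsets with equal sums.

**Lemma 5.** *Let $S$ be a schedule on $w$ machines with loads at most $4U$. Suppose its small jobs, if any, are partitioned into bundles numbered $0,\dots,g-1$, whose rounded sizes are within $3\varepsilon^2U$ of their mean $\eta$. Assume $\eta\le2\varepsilon U$, and either $g=1$ or $\eta\ge\varepsilon U/4$.*

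*Then there is a schedule whose loads agree with those of $S$ up to a permutation and an additive $O(\varepsilon U)$, and in which every bundle or non-small job numbered $i$ is on a machine in $L(i)$. Only sets $E_a(i)$ with $2^a\le w$ are needed.*

*Proof.* Each class of non-small jobs is a type, with its rounded size as nominal size. The bundles form one more type, of nominal size $\eta$.

Let $v_x$ be the rounded size of the small jobs on machine $x$. Replace these jobs by $\lfloor v_x/\eta\rfloor$ or $\lceil v_x/\eta\rceil$ bundles, using $g$ bundles in total. Rounded loads in $S$ are at most $5U$. Hence each machine now has at most $21/\varepsilon$ bundles, at most $\beta$ items of any type, and nominal load below $6U$. Its nominal load differs from its load in $S$ by $O(\varepsilon U)$.

Divide $[0,6U)$ into intervals of length $\varepsilon U$. Append to each configuration the unit vector of the interval that contains its nominal load. The resulting vectors have at most $\nu$ coordinates.

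While more than $s$ configurations are in use, apply (P). Decrease the multiplicities in one subset and increase those in the other by the same amount, until one of them becomes zero. This introduces no new configuration. It preserves the number of items of each type and the number of machines in each interval.

Finally apply Lemma 4. Replacing nominal sizes by rounded sizes changes a load by at most $(21/\varepsilon)\cdot3\varepsilon^2U$. Undoing the rounding changes it by a further $O(\varepsilon U)$. ∎

To form bundles we use *columns*. For $0\le h<M$, column $h$ consists of the small jobs whose number is congruent to $h$ modulo $M$. Each class is spread evenly over the columns, up to one job. So the rounded size of a column differs from the mean by at most
$$\varepsilon^3U\sum_{i\ge0}(1+\varepsilon)^{-i}\le2\varepsilon^2U.\tag{2}$$

## 5 Maintaining the lists dynamically

An arriving job takes the next number in its class. When a job departs, the last job of its class takes over its number.

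Independently of the numbers, we give the jobs *ranks* $0,1,\dots$ in nonincreasing order of rounded size. An update of job $j$ shifts the rank interval of each smaller class by one. Such a shift is done by moving one job from one end of the interval to the other. At most one job of the class of $j$ changes rank as well. The jobs that change rank thus have total size $O(p_j/\varepsilon)$. The *home* of the job of rank $\rho$ is machine $m-1-(\rho\bmod m)$.

Starting with $U=v_0=0$, we run the following steps after each update.

**Algorithm LISTS**

1. If $A\notin[U/2,2U]$, reset $U:=A$.
2. Let $v$ be the total rounded size of the small jobs. If $U$ was just reset or $v\notin[v_0/2,2v_0]$, reset $v_0:=v$. If $v_0>0$, put $M=\lceil v_0/(\varepsilon U)\rceil$.
3. The list of a job numbered $i$ consists of its home, together with $L(i\bmod M)$ if the job is small and $L(i)$ otherwise.

Let $k=O(\varepsilon^{-1}\log^3(1/\varepsilon))$ be the resulting bound on the list size.

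**Lemma 6.** *For every jump-optimal schedule $S$, some supported schedule has the same loads up to a permutation and a factor $1\pm O(\varepsilon)$.*

*Proof.* With fewer than $m$ jobs, every job is alone in $S$, and the homes give such a schedule. Otherwise $U>0$.

A job with $\bar p_j>4U$ has $p_j>A$, so it is alone in $S$ by Lemma 2. These jobs have the first ranks. We put them on their homes, which are the last machines.

The other $w$ machines of $S$ have load at most $4U$, again by Lemma 2. Use the $M$ columns as bundles. Their mean rounded size $v/M$ is at most $2\varepsilon U$, and it is at least $\varepsilon U/4$ if $M\ge2$. By (2), Lemma 5 applies and gives a supported schedule on machines $0,\dots,w-1$. The additive error $O(\varepsilon U)$ is a relative error $O(\varepsilon)$, since all loads in $S$ are at least $A/2\ge U/4$. ∎

**Lemma 7.** *The copy factor of LISTS is $O(k)$.*

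*Proof.* Apart from resets, an update of $j$ costs $O(kp_j)$ for one new list and $O(p_j/\varepsilon)$ for new homes. A reset affects only jobs that are small before or after it.

For a reset of $U$, apply Lemma 3 to the job sets at this reset and at the previous reset of $U$, initially the empty set. The affected jobs have total size at most twice that of the intervening updates.

If only $v_0$ is reset, then $v\le2|v-v_0|$. The scale $U$ has not changed since $v_0$ was last set, so $|v-v_0|$ is at most twice the size of the updates since then.

Each update is charged for at most one reset of each kind. ∎

**Theorem 1.** *For arrivals and departures, there is a deterministic online algorithm with list size and copy factor $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ that has ratio $1+\varepsilon$ simultaneously for machine covering and all monotone symmetric norms of the loads, including the makespan.*

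*Proof.* Each objective has a jump-optimal optimum. Apply Lemmas 6 and 7. ∎

**Running time.** The lists are computed in polynomial time. For fixed $\varepsilon$, a good supported schedule for makespan or covering can also be found in polynomial time. Run a PTAS, make its output jump-optimal by repeatedly moving the largest violating job to a least loaded machine [10], and follow the proof of Lemma 6.

For the makespan, resets can be avoided altogether.

**Theorem 2.** *For the makespan, list size $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ and ratio $1+\varepsilon$ can be attained so that an arrival changes no existing list, and the departure of $j$ changes the list of at most one other job, of size at most $(1+\varepsilon)p_j$.*

*Proof.* Let $M$ be the largest power of two not exceeding $m$. A job numbered $i$, with $h=i\bmod M$, gets the list
$$\{h\}\cup L(h)\cup\bigcup_{a:\ M/C\le2^a\le M}E_a(h).$$
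Only renumbering changes a list. For the analysis, take an optimal schedule and let $U$ be its makespan. Let $\eta_0$ be the mean rounded size of the $M$ columns.

If $\eta_0<\varepsilon U$, apply Lemma 5 without the small jobs, and then put column $h$ on machine $h$.

Otherwise let $g=\lfloor\eta_0/(\varepsilon U)\rfloor$. Cut each column into $g$ bundles, each within $\varepsilon^3U$ of an equal share. Give the bundles of column $h$ the numbers $h,h+M,\dots,h+(g-1)M$. By (2), Lemma 5 applies.

It puts bundle $i$ on a machine in $E_a(i)$, where $(i+1)/C\le2^a\le m$. Since $2^a$ divides $M$, we have $E_a(i)=E_a(h)$. If $i=h$, the machine lies in $L(h)$. Otherwise $i\ge M$, so $2^a\ge M/C$. In both cases the machine is on the lists of all jobs of the bundle. ∎

## 6 Bounding the reassignments as well

One update may change the entire layout of Lemma 4. To prevent this, we divide the machines and jobs into *pools* of constant size and lay out each pool separately. The difficulty is that an update may change exponentially many configurations, whereas we can only afford to move polynomially many jobs between pools.

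### 6.1 Maintaining pools

In this section $\|\cdot\|$ is the $\ell_1$ norm. Let $Q$ be the matrix whose columns are the configurations, extended by a row of ones that counts machines. Let $\Delta$ bound its column sums.

A vector $x$ of configuration multiplicities is to be written as a sum of nonnegative integer vectors, the *contents* of the pools. Changing a content from $z$ to $z'$ *costs* $\|Q(z-z')\|$, the number of items and machines that enter or leave the pool. Summing over all pools defines a distance between decompositions.

**Lemma 8.** *Let $x(0),x(1),\dots$ be revealed one step at a time. Suppose each vector has at most $s$ nonzero entries, and each step $g=x(\tau+1)-x(\tau)$ satisfies $\|g\|\le R$ and $\|Qg\|\le1$, where $R$ is a positive integer. One can maintain pools of at most $(2sR)^{O(s^2)}$ machines such that, over the first $\tau$ steps, both the cost and the number of changes to pools are $O(s\Delta(\tau+\|x(0)\|))$.*

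*Proof.* Put $\Gamma=16sR$. A *singleton* is a pool created for one machine. We use a recursive procedure SERVE$(z,B,H)$, which handles $H$ steps and then stops together with all its subcalls. With $F$ denoting the support of $z$, it requires the following.

- It is given a reservoir of at least $8H/B+1$ pools of content $z$, and at most $H$ singletons, called *loose* machines.
- We have $z_c\ge\Gamma B$ for all $c\in F$.
- Every machine in the system that is not loose has a configuration in $F$.

**Procedure SERVE$(z,B,H)$**

1. Start a *session* consisting of the loose machines. Its *age* $t$ is their number plus the number of steps handled since its start. Let $y$ denote its current total content.
2. Let $n\ge1$ be the least power of two with $nB\ge t$. Add reservoir pools to the session until it has $n$ of them.
3. If $n=1$, put all of $y$ into this pool, apply the next step to it, and go to 2.
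4. If $\sum_{c\notin F}y_c<t/2$, give each of the $n$ pools $\lfloor y_c/n\rfloor$ machines of each configuration $c\in F$. Make the remaining machines singletons. Those with configurations outside $F$ are the new loose machines. Set the rest of the session aside and go to 1.
5. Otherwise put $\theta_j=nB/\Gamma^{2j}$. Choose $j\in\{1,\dots,s\}$ such that no entry of $y$ lies in $(\theta_{j+1},\theta_j)$. Let $z'_c=\lfloor y_c/n\rfloor$ if $y_c\ge\theta_j$, and $z'_c=0$ otherwise. Give each of the $n$ pools content $z'$, and make the remaining machines loose. On these pools and machines call SERVE$(z',B',H')$, with $B'=B/\Gamma^{2j+1}$ and $H'=s\theta_{j+1}$. Then go to 2.

The outermost call has $z=0$, $B=B_0=\Gamma^{(2s+2)(s+1)}$, unlimited empty pools, and all machines loose. It never stops, and we analyze it with $H=\tau+\|x(0)\|$.

*Correctness.* Each new session starts with less than half the final age of its predecessor. So the final ages in one call sum to at most $4H$. Every session but the last ends with $2\le n<2t/B$, so the reservoir suffices.

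For $c\notin F$, the session contains all machines of configuration $c$. For $c\in F$, Step 2 ensures
$$y_c\ge n\Gamma B-Rt\ge nBR.$$
Thus Step 3 never creates a negative entry.

In Step 5 all entries of $y$ indexed by $F$ are at least $\theta_1$. So is some entry outside $F$, since $t/(2s)>nB/(4s)\ge\theta_1$. As $y$ has at most $s$ nonzero entries, a suitable $j$ exists, and the support of $z'$ strictly contains $F$. The recursion depth is therefore at most $s$. In every call, $B$ is a power of $\Gamma$ and at least $\Gamma^{2s+2}$.

It follows that $n\le\theta_{j+1}$, so at most $H'$ machines are loose. Moreover, $z'_c\ge\Gamma B'$ on the support of $z'$, and $8H'/B'+1=8sn/\Gamma+1\le n$. Hence the subcall meets its requirements.

We also have $H'\le2st/\Gamma^4\le\min(t,H/\Gamma)$. Finally, $\|y\|\le n\|z\|+t$, so pools grow by at most $B+1$ machines per level of recursion. Their size is $O(sB_0)$.

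*Cost.* Call a state of a session *even with slack $e$* if its $n$ pools have equal content and it has at most $e$ singletons. Two even states on the same pools, $h$ steps apart and with slacks $e,e'$, have distance at most
$$h+2\Delta(e+e').\tag{3}$$
Indeed, the singletons contribute at most $\Delta(e+e')$. The $n$ pools all change by the same vector, so together they contribute at most $h+\Delta(e+e')$.

Steps 3, 4 and 5 produce even states with slack at most $t$. The initial state of a session is even for every $n$, if we include the pools still in the reservoir. By (3), each even state produced is within distance $5\Delta t$ of that initial state.

By induction from the deepest calls, a call stays within distance $40\Delta H$ of its own initial state. Its sessions contribute at most $5\Delta\cdot4H$, and its latest subcall contributes at most $40\Delta H'\le20\Delta H$.

Now consider the cost of a call outside its subcalls. Passing to the next even state costs at most the distance from the previous even state, plus $40\Delta H'$ if a subcall ran in between. The distance between the two even states is bounded as follows.

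- If both come from Step 3, it is at most $1$.
- If both come from Step 5 with the same $n$, it is $O(\Delta)$ times the sum of the two values $H'$, by (3).
- In all other cases the session starts, ends, or increases $n$, and the distance is at most $10\Delta t$. Since $n$ at least doubles when it increases, these terms sum to $O(\Delta)$ times the final age.

The values $H'$ of the subcalls sum to at most $(1+1/\Gamma)H$, since only the last subcall can be cut short. So a call costs $O(\Delta H)$ outside its subcalls. As $(1+1/\Gamma)^s\le2$, all levels together cost $O(s\Delta H)$.

Apart from singletons, Steps 3, 4 and 5 change at most $1$, $t$ and $H'$ pools, respectively. Creating or removing a singleton costs at least $1$. The number of changes therefore obeys the same bound. ∎

### 6.2 A robust PTAS within the lists

Fix one objective, makespan or covering. We work in *epochs*. An epoch starts by setting $U:=A$ and $V:=V_{m-1}\ge U$. It ends with the update that raises the total size of its updates above $V/2$. That update is served by starting the next epoch.

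If $V=0$, each job is *parked* on a machine of its own. Assume now that $V>0$. During the epoch each $V_i$ with $i<m$ changes by at most half its initial value, so $U/2\le A\le3U/2$.

By (1) with $t=U$, initially at most $2V/U$ of the $m-1$ largest jobs have size at most $U/2$. Hence the small jobs have total size at most $2V$ throughout the epoch.

Small jobs first join a *rest*, which is stored and run on machine $0$. Whenever the rest has size at least $\varepsilon U$, a minimal subset of at least that size becomes a bundle. A bundle whose size falls below $(1-\varepsilon)\varepsilon U$ is returned to the rest.

The *items* are the bundles, with nominal size $\varepsilon U$, and the non-small jobs, with their rounded sizes. Put $e=\lceil4V/(\varepsilon^3U)\rceil$. There are always at most $m+e$ items. Only $O(e)$ updates in the epoch change the set of items, since a bundle must lose $\varepsilon^2U$ before it is dissolved.

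At the start of the epoch we park the $\max(0,m-2e)$ largest jobs. We also park every job with $\bar p_j>4U$, including later arrivals. The list of a parked job consists of its machine only.

**Lemma 9.** *The optimum for the items is within a factor $1\pm O(\varepsilon)$ of the optimum for the jobs. It is attained by a schedule in which parked jobs are alone and all other machines have load at most $4U$.*

*Proof.* Given a job schedule, distribute the bundles in proportion to the volumes of small jobs on the machines, rounding up or down. Given an item schedule, restore the true sizes and add the rest. Either conversion changes a load by an $O(\varepsilon)$ fraction plus $O(\varepsilon U)$. The optimum for the jobs is at least $A/2\ge U/4$, which proves the first claim.

Take an optimal item schedule with the smallest sum of squared loads. Its minimum load is at most $A/(1-\varepsilon)\le2U$. By Lemma 2, items larger than $2U$ are alone, and shared machines have load at most $4U$.

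Either all items are alone, or no machine is empty and at least $m-e$ items are alone. An item that is alone is at least as large as any item that shares a machine, since otherwise exchanging them would reduce the sum of squares. So we may assume that the $m-e$ largest items are alone, with ties broken as we like.

The initially parked $\max(0,m-2e)$ jobs are larger than $U/2$, and at most $V/U\le e$ such jobs arrive during the epoch. Those still present therefore remain among the $m-e$ largest items. ∎

**Theorem 3.** *For makespan and for machine covering, with arrivals and departures, there is a deterministic online algorithm that maintains a supported $(1+\varepsilon)$-approximate schedule with list size $O(\varepsilon^{-1}\log^3(1/\varepsilon))$, copy factor $\mathrm{poly}(1/\varepsilon)$, and reassignment factor $2^{\mathrm{poly}(1/\varepsilon)}$.*

*Proof.* Within an epoch, let $Q$ contain all configurations of load at most $4U$. Let $b$ count the unparked items and the machines available to them.

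Following [14], order the configurations by increasing load for covering and by decreasing load for makespan. Let $x$ be the lexicographically smallest nonnegative integer solution of $Qx=b$. By Lemma 9 it exists, and together with the parked jobs it gives an optimal item schedule. It has at most $s$ nonzero entries, since otherwise (P) would make it the midpoint of two other solutions.

An update changes $b$ by at most one unit. The vector $x$ is the unique minimizer of $\sum_i(m+1)^{-i}x_i$. By the sensitivity theorem of [7], as used in [14], the optima for two feasible right-hand sides satisfy
$$\|x-x'\|_\infty\le n_Q\Delta_Q(\|b-b'\|_\infty+2),$$
where $n_Q$ is the number of columns of $Q$ and $\Delta_Q$ is its largest absolute subdeterminant. Thus Lemma 8 applies with $R=2^{\mathrm{poly}(1/\varepsilon)}$ and $\Delta=\mathrm{poly}(1/\varepsilon)$. There are $O(e)$ steps, and $\|x(0)\|\le2e$.

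Within each pool, number the machines and the items of each type consecutively, filling gaps from the end. Store item $i$ on the machines of its pool with numbers in $L(i)$, and schedule the pool by Lemma 4. A bundle that merely replaces another one inherits its place.

One unit of cost in Lemma 8 changes $O(1)$ numbers. Each item has size at most $4U$, and each machine number occurs in the lists of $\mathrm{poly}(1/\varepsilon)$ items. So one unit requires copies of total size $\mathrm{poly}(1/\varepsilon)U$. Rescheduling a changed pool reassigns total size $2^{\mathrm{poly}(1/\varepsilon)}U$. Since $eU=O(V/\varepsilon^3)$, an epoch costs $\mathrm{poly}(1/\varepsilon)V$ in copies and $2^{\mathrm{poly}(1/\varepsilon)}V$ in reassignments.

Between epochs, jobs parked in both stay where they are. Every other job, except one that has just arrived, is unparked in one of the two epochs. The unparked jobs of an epoch have total size $O(eU)$, so these changes fit within the same bounds.

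A completed epoch contains updates of total size above $V/2$. For the current epoch, $V$ is at most the total size of all arrivals. This proves both factors. ∎

For fixed $\varepsilon$ the integer programs have constant dimension, so the algorithm runs in polynomial time.

## 7 The trade-off between copies and cost

We construct many instances that differ in very few jobs, but force very different jobs to share machines. Fix an integer $q\ge3$. In this section, hidden constants may depend on $q$.

### 7.1 Slot systems

A *slot system* consists of items, each with a colour and an integer value, and bins, each with a nonempty set of coloured slots and an integer target. A *solution* matches items bijectively to slots of their colour, so that the values in each bin add up to its target.

**Lemma 10.** *Consider slot systems with $\kappa$ colours, at most $\kappa$ slots per bin, and values and targets in $[-Z,Z]$. There is an integer $T=O_\kappa(Z)$ and a fixed rule that turns each item and each bin into a job of integer size in $[T/(3\kappa+3),T]$, with the following property. With one machine per bin, the schedules with all loads equal to $T$ are exactly those obtained from solutions.*

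*Proof.* Put $\gamma=\kappa+1$, $G=2\gamma Z$ and $T=3G\gamma^{\kappa+1}$. Colour $i\in\{0,\dots,\kappa-1\}$ has code $\gamma^\kappa+\gamma^i$. An item gets size $G\cdot\text{code}+\text{value}$, which exceeds $T/(3\gamma)$. A bin whose slot codes sum to $E$ gets size $T-GE-\text{target}$, which lies in $(2T/3,T)$.

A solution clearly gives loads $T$. Conversely, if all loads are $T$, each machine has one bin job and at most $\kappa$ items. Their values differ in total from the target by less than $G$. Hence their codes sum to $E$ and their values sum to the target. Uniqueness of base-$\gamma$ expansions shows that their colours match the slots. ∎

If a solution exists, the total size is $mT$ and both optima equal $T$. For either objective, a schedule with ratio below $1+1/T$ then has all loads equal to $T$. This remains true if we add machines, each with one extra job of size $T$.

### 7.2 An amplifier

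The next gadget lets a few items control exponentially many slots. Its doubling structure and the level-by-level argument follow ideas from [5,8].

Let $d\ge4$ and $D=2d$, and let $\ell$ be the largest even integer not exceeding $d/2$. In a complete binary tree of depth $\ell$, give the root weight $1$, and weight the children of a node by the rules
$$1\to(2,-1),\qquad -1\to(-2,1),\qquad 2\to(1,1),\qquad -2\to(-1,-1).$$
The weight of an inner node is the sum of the weights of its children. Even depths have weights $1,-2$, and odd depths have weights $-1,2$. The leaf weights sum to $1$, so $P=(2^{\ell+1}+1)/3$ leaves have weight $1$.

An *amplifier* with setting $c\in\{0,\dots,D^2\}$ and output colour $X$ is built from $D^2$ such trees. The four weights are colours private to this amplifier. All amplifiers share one further colour, *ground*.

A non-root node of depth $i$ and weight $\omega$ supplies two items of colour $\omega$: a *plain* item of value $i$ and a *marked* item of value $i+D\omega$. Of the roots, $c$ supply only their marked item, and the others supply only their plain item.

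Every node also gives a bin with an *input* slot of colour $\omega$ and the following further slots.

| Node | Further slots | Target |
|---|---|---|
| inner node of depth $i$ | one slot in the colour of each child | $3i+2+D\omega$ |
| leaf of weight $1$ | one *output* slot of colour $X$ | $\ell+D$ |
| leaf of weight $-2$ | two ground slots | $\ell$ |

**Lemma 11.** *In every solution of a system containing the amplifier, exactly $cP$ output slots receive value $0$, and the others receive value $D$. Conversely, its bins can be filled in this way using all its private items and only ground values $0$ and $D$.*

*Proof.* For the second claim, consider a tree whose root supplies a marked item. Put each marked item into the input slot of its node, and each plain item into the bin of its parent. In the other trees, reverse the roles. The leaf bins can then be completed as stated.

Now consider any solution. We show by induction on $i<\ell$ that each bin of depth $i$ receives items of depths $i,i+1,i+1$. The earlier bins use up all items of depth below $i$. The input therefore has depth at least $i$, and by the parity of the colours the other two items have depth at least $i+1$. The three depths sum to $3i+2$ modulo $D$, and to at most $3\ell<D$. Equality follows. Only items of depth $\ell$ remain for the leaves.

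The two child weights and their sum are all nonzero. An inner bin thus has either a marked input and two plain child items, or a plain input and two marked child items.

Call a bin *active* if its input is marked. For each weight and positive depth, there are equally many marked items and child slots. So the number of active bins of this kind equals the number of child slots of this kind in active bins. By induction, it is $c$ times the number of such nodes in one tree. Hence $cP$ leaves of weight $1$ are active, and their targets give the claim. ∎

### 7.3 The instances

Put $N=DP$. A *bank* for colours $(X,K)$ has $dN$ bins with target $D$. Each has one slot of colour $X$, one of colour $K$, and one of each of two private colours $Y,Y'$. There are $dP$ items of colour $Y$ for each value $0,\dots,D-1$. The items of colour $Y'$ have the negatives of these values.

In any solution, the $X$-values and $K$-values in the bank therefore add up to $dND$.

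Conversely, a bank can hold any $d$ groups of $N$ items of colour $X$, where each group has a common value $x\in[0,D]$. Combine $x$ with each $Y$-value $y$ exactly $P$ times. Add the $Y'$-value $-((x+y)\bmod D)$, and add the $K$-value $0$ if $x+y\ge D$ and $D$ otherwise. This uses the $K$-value $0$ exactly $Px$ times for the group.

Choose $\sigma$ so that
$$\mathcal U=\Big\{u\in\{0,\dots,d-1\}^q:\ \sum_a u_a=\sigma\Big\}$$
has at least $d^{q-1}/q$ elements. For each $u\in\mathcal U$ we define a system $I_u$, together with an intended solution.

For $i=1,\dots,d$, there are $N$ *main bins* with slots of colours $X_1,\dots,X_q$ and target $\sigma+qi$. For each $a=1,\dots,q$, there are also

- a *lower bank* for $(X_a,K_a)$ and an *upper bank* for $(X_a,\text{ground})$;
- an amplifier with output colour $X_a$ and setting $Du_a$;
- an amplifier with output colour $K_a$ and setting $D^2-u_a(u_a+1)/2$.

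The intended solution fills the amplifiers as in Lemma 11. Outside them it uses, for each $a$ and each $-d<i\le2d$, a group of $N$ items of colour $X_a$ and value $\min(D,\max(0,u_a+i))$. Groups with $i\le0$ go to the lower bank, and groups with $i>d$ go to the upper bank. Every other group goes to the main bins with index $i$.

The items of colours $X_a$, $K_a$ and ground are, by definition, those used in this solution. An item of colour $X_a$ with value in $\{1,\dots,D-1\}$ is a *core* item.

**Lemma 12.** *All systems $I_u$ have the same bins and the same core items, and any two differ in $O(d^2)$ items. In every solution of $I_u$, each main bin with index $i$ holds the values $(u_1+i,\dots,u_q+i)$.*

*Proof.* The bins, and hence the number of items of each colour, do not depend on $u$. In colour $X_a$, each core value occurs $N$ times, and value $0$ occurs $(d-u_a)N+Du_aP=dN$ times. In colour $K_a$, value $0$ occurs $Pu_a(u_a+1)/2$ times in the lower bank, and thus $D^2P$ times in total. All other items of these colours have value $D$.

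So only the $2qD^2$ root items and the ground items can depend on $u$. They have values $0$ or $D$, and the total value of all items is fixed by the targets. At most $2qD^2$ ground items therefore differ between two systems.

In any solution, Lemma 11 fixes the values in the output slots. So each lower bank receives its intended $K_a$-values, and its $X_a$-values have the intended sum. This is the sum of the $dN$ smallest $X_a$-values outside the amplifier, so the bank holds exactly these values.

All remaining $X_a$-values are at least $u_a+1$. The main bins with index $1$ must therefore take exactly the values $u_a+1$, and they use them up. The same argument applies in turn to $i=2,\dots,d$. ∎

Apply Lemma 10 with $\kappa=14q+1$ and $Z=qD$. This turns the systems $I_u$ into scheduling instances with $T=O(d)$.

**Lemma 13.** *Suppose fixed lists for the core jobs allow, for every $u\in\mathcal U$, a schedule of $I_u$ with all loads $T$. Then their total length is at least $d^{2-1/q}N$.*

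*Proof.* Let machine $x$ store $\lambda_x$ core jobs. They form at most $(\lambda_x/q)^q$ tuples with one value of each colour $X_a$. A tuple $(u_1+i,\dots,u_q+i)$ determines $i$ by its sum, and hence determines $u$.

Let $\varphi_x$ be the fraction of $u\in\mathcal U$ for which $x$ can serve as a main bin. By Lemma 12,
$$\varphi_x\le\frac{q(\lambda_x/q)^q}{d^{q-1}},\qquad\text{and so}\qquad \varphi_x\le\varphi_x^{1/q}\le\frac{\lambda_x}{d^{1-1/q}}.$$
Each instance has $dN$ main bins. Thus $\sum_x\varphi_x\ge dN$, which gives the claim. ∎

**Theorem 4.** *For every $\delta>0$ there is a $c>0$ such that the following holds for all $k,r\ge1$ and all sufficiently large $m$, for both makespan and machine covering.*

*(a) With arrivals and departures, every algorithm with list size $k$ and copy factor $r$ has ratio at least $1+c/(k^{1+\delta}+\log r)$, even if it knows the input in advance.*

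*(b) Every deterministic online algorithm with list size $k$ that copies jobs only on their arrival has ratio at least $1+c/k^{1+\delta}$, even without departures.*

*Proof.* Choose $q\ge3$ with $q/(q-1)\le1+\delta$, and take $d$ with $d^{1-1/q}\ge2qk+1$. Suppose the ratio is below $1+1/T$. There are fewer than $2qdN$ core jobs, so at any time their lists have total length at most $2qk\,dN$. This is at least $dN$ less than the bound of Lemma 13.

For (b), present the core jobs first. By Lemma 13, their lists fail for some completion $I_u$. We can take $d=O(k^{1+\delta})$, and $T=O(d)$.

For (a), present one instance $I_u$, and then pass through all instances in repeated rounds. By Lemma 12, the core jobs stay, and the updates of a round have total size $O(d^{q+2}T)$.

Apply Lemma 13 to the unions of the lists held during one round. It shows that the algorithm makes at least $dN$ new copies in the round, each of size $\Omega(T)$. Since $N\ge2^{d/2-3}$, letting the number of rounds grow gives
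$$r=\Omega\big(2^{d/2}/d^{q+1}\big).$$
This is false if $d$ is a sufficiently large constant multiple of $k^{1+\delta}+\log r$. For such $d$ the ratio is at least $1+1/T=1+\Omega(1/d)$. ∎

**Corollary 1.** *For makespan or machine covering with arrivals and departures, let $\alpha(k,r)$ be the infimum of the ratios attainable online, for all $m$, with list size $k$ and copy factor $r$. For $1\le k\le r$, as $k+\log r\to\infty$,*
$$\alpha(k,r)=1+(k+\log r)^{-1+o(1)}.$$

*Proof.* Theorem 4 gives the lower bound. For the upper bound, use Theorem 1 if $k\ge\log r$, and the robust PTAS of [14] otherwise. ∎
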